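# Conditional Random Fields with Unknown Features: What One Ergodic Sequence Reveals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately conditional label probabilities can be learned from one labeled sequence that is assumed only to be stationary and ergodic. We fit Conditional Random Fields (CRFs) by ridge-penalized maximum likelihood over a growing list of features. The number of features is chosen from the unlabeled test observations, which have the same law as the training observations. With features of all label orders, the limiting average error of the fitted marginals is almost surely at most an explicit quantity: the influence that infinitely remote labels retain once all observations are known. For every non-periodic ergodic observation process, this bound is optimal in the worst case among estimators that are consistent for labels generated from the observations and i.i.d. noise. When remote labels have no influence, linear-chain features already give Bayes-consistent labeling, even if the labels are not Markov. Finally, with features of all orders, the fitted law of the whole label sequence is consistent in Ornstein's $\bar d$-distance if and only if the true law is a $\bar d$-limit of CRFs.

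## 1 INTRODUCTION

Conditional Random Fields (CRFs) assign probabilities to a sequence of labels given a sequence of observations (Lafferty et al., 2001). Sinn and Poupart (2011) studied CRFs trained on one long sequence. They defined Linear-Chain CRFs (L-CRFs) for infinite sequences and proved strong consistency of the maximum likelihood weights. Their assumptions are ergodic observations, a correct model with finitely many known bounded features, a compact parameter space and a non-singular limiting Hessian. Sinn and Chen (2012, 2013) treated unbounded features and central limit theorems. In applications, however, the features have to be selected (Della Pietra et al., 1997; McCallum, 2003), and the labels need not follow any CRF. How to estimate features and weights together is the first of the questions that motivated Sinn and Poupart.

In this paper we answer that question without a model assumption. We use the usual ridge-penalized estimate of the weights, together with one rule for the number of features that does not depend on the process. Suppose that observations and labels are jointly stationary and ergodic, and that training and test observations have the same law. Let $D_w$ be the mean total variation distance by which the infinitely remote labels change the law of $w$ consecutive labels, given all observations. We prove the following.

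* With features of all orders, the average error of the fitted $w$-label marginals is asymptotically at most $D_w$ (Theorem 1).
* If all $D_w$ vanish, then fitted L-CRFs recover the single-label and pair marginals and attain the Bayes error (Theorem 2).
* With features of all orders, the fitted law of the whole label sequence is $\bar d$-consistent exactly when CRFs can approximate the true law in $\bar d$ (Theorem 3).
* For non-periodic observations, no estimator that is consistent for labels driven by i.i.d. noise has a better worst-case guarantee than $D_w$ (Theorem 4).

Some error term is needed, because Nobel (1999) showed that no regression or classification rule is consistent for all ergodic samples. Earlier positive results restrict the regression function (Yakowitz et al., 1999; Morvai et al., 1999), or they require mixing rates or regularization tuned to the unknown process (Steinwart et al., 2009). Hanneke (2021) allows very general inputs, with responses that are deterministic or conditionally independent. We borrow his idea of selecting the largest model on which unlabeled training and test statistics agree. Bayes consistency of the CRF loss is known for outputs of fixed size (Nowak-Vila et al., 2019), which does not cover a single growing sequence. Our results allow dependent labels and require no smoothness, no mixing of the observations and no rate of any kind. They also give the size of the obstruction found by Nobel.

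The other close predecessor is Ornstein and Weiss (1990), who estimate every Bernoulli process in $\bar d$ from one sample. Theorem 3 is a conditional version of their result, attained by penalized likelihood. The principle that moments and entropy control a process is Ornstein's (see Shields, 1996), and its conditional form is due to Thouvenot (1975).

Sec. 2 fixes notation. Sec. 3 defines the estimator and shows that it has the right moments and enough entropy. Sec. 4 deduces the results on marginals, and Sec. 5 treats whole sequences. Sec. 6 proves the lower bound, and Sec. 7 concludes.

## 2 PRELIMINARIES

Let $\mathcal X$ be a Polish space and $\mathcal Y=\{1,\dots,\ell\}$ with $\ell\ge2$. The observations $X=(X_t)_{t\in\mathbb Z}$ and labels $Y=(Y_t)_{t\in\mathbb Z}$ are the coordinate processes on $\mathcal X^{\mathbb Z}\times\mathcal Y^{\mathbb Z}$ under a law $P$. We write $P_X$ for the law of $X$, $\tau$ for the left shift, and $y_a^b=(y_a,\dots,y_b)$.

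Let $\Delta_N$ be the set of laws on $\mathcal Y^N$, with total variation distance $\|a-b\|=\max_A|a(A)-b(A)|$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$. We use Pinsker's inequality in the form $\|a-b\|^2\le \mathrm{KL}(a,b)$. Our basic assumption is:

**(A1)** The pair $(X,Y)$ is stationary and ergodic.

Put $\mathcal F_t=\sigma(X,\,Y_s:s\le t)$, and note that this contains *all* observations. The *conditional tail* is the shift-invariant sigma-field $\mathcal T=\bigcap_t\mathcal F_t$. Define

$$p_w(X)=P(Y_1^w\in\cdot\mid X),\qquad \pi_w=P(Y_1^w\in\cdot\mid\mathcal T),\qquad D_w=E\|\pi_w-p_w(X)\|.$$

For almost every $x$, the law of $Y_{t+1}^{t+w}$ given $X=x$ is $p_w(\tau^tx)$. Some results use a second assumption:

**(A2)** $\mathcal T=\sigma(X)$ up to null sets.

It is equivalent to $D_w=0$ for all $w$, since the latter makes $\mathcal T$ conditionally independent of $Y$ given $X$.

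We call the labels *i.i.d.-driven* if $Y_t=\phi(\tau^tX,\tau^tU)$, where $\phi$ is measurable and $U$ is an i.i.d. sequence, uniform on $[0,1]$ and independent of $X$. If $X$ is stationary and ergodic, such labels satisfy (A1), because the product of an ergodic and an i.i.d. process is ergodic. Theorem 3 shows that they also satisfy (A2).

The infinite L-CRFs of Sinn and Poupart are i.i.d.-driven. Their transition probabilities are at least some $\delta>0$, so with probability $\ell\delta$ a label can be drawn uniformly, regardless of its predecessor, and the chain can be run from the last such time. The property is preserved when labels are merged, recoded in a stationary way, or corrupted by i.i.d. noise.

For an example in which (A2) fails, let $Y$ record on which half of the circle an irrational rotation lies, independently of $X$. The remote past determines $Y$, so $D_1=1/2$. For any ergodic $X$, (A1) holds for all but countably many angles.

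Finally, fix finite Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal X$, each refining the previous one, which generate the Borel sets. Let $\mathcal C_r$ be generated by the $\mathcal P_r$-cells of $x_{-r},\dots,x_r$, so that $\mathcal C_r\uparrow\sigma(X)$. A *cylinder function* is a real function of $(x,y)$ that, for some $r$, depends only on these cells and on $y_{-r}^r$. A function has *order* $1$ if it involves the labels only through $(y_{-1},y_0)$. Every function has *order* $\infty$.

## 3 CRFs WITH GROWING FEATURE SETS

### 3.1 Definition

Let $s\in\{1,\infty\}$. A *dictionary of order $s$* is a sequence of measurable functions $f_1,f_2,\dots$ of order $s$ with two properties:

* $|f_j|\le1$, and $f_j$ depends only on $(x_{-r_j}^{r_j},y_{-r_j}^{r_j})$ for some finite $r_j\ge1$;
* every cylinder function of order $s$ is a finite linear combination of the $f_j$.

An enumeration of the $\{0,1\}$-valued cylinder functions of order $s$ is an example, and any hand-made features of the permitted form may be added. Put

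$$\bar f_j(x_1^n,y_1^n)=\frac1n\sum_{r_j<t\le n-r_j}f_j(\tau^tx,\tau^ty).$$

For $\lambda\in\mathbb R^k$ and $\bar f=(\bar f_1,\dots,\bar f_k)$, the CRF with weights $\lambda$ is

$$Q_\lambda(y_1^n\mid x_1^n)=\frac{\exp\big(n\lambda^T\bar f(x_1^n,y_1^n)\big)}{Z_\lambda(x_1^n)}.$$

For $s=1$ it is an L-CRF. We write $E_\lambda$ for expectation under it.

Given training data $(X_1^n,Y_1^n)$, let $\mathcal L_n(\lambda)=n^{-1}\log Q_\lambda(Y_1^n\mid X_1^n)$ and

$$\hat\lambda_{n,k}=\arg\max_{\lambda\in\mathbb R^k}\Big(\mathcal L_n(\lambda)-\frac{|\lambda|^2}{2k}\Big),$$

where $|\cdot|$ is the Euclidean norm. The maximizer is unique by strict concavity.

Let $x_1^m$ be the observations to be labeled. Consider the vector

$$S_\lambda(x_1^m)=\Big(E_\lambda[\bar f\mid x_1^m],\ \tfrac1mH\big(Q_\lambda(\cdot\mid x_1^m)\big)\Big)\in\mathbb R^{k+1},$$

which is computed by forward-backward recursions and requires no labels. Let $\hat k$ be the largest $k\le\sqrt n$ for which

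$$\big\|S_{\hat\lambda_{n,k}}(x_1^m)-S_{\hat\lambda_{n,k}}(X_1^n)\big\|_\infty\le 1/k,\tag{1}$$

with $\hat k=1$ if there is none. Our estimator is

$$\hat Q_{n,m}=Q_{\hat\lambda_{n,\hat k}}(\cdot\mid x_1^m).$$

Limits are taken as $\min(n,m)\to\infty$, with no relation between $n$ and $m$. For this estimator, *almost surely* means for all training sequences in a set of probability one and all $x$ in a set of $P_X$-measure one. The test observations may therefore be an independent copy of $X$, or $X$ itself.

### 3.2 Basic Properties

We first record the theory for a fixed number of features.

**Lemma 1.** *Fix $k$ and a ball $\Lambda\subset\mathbb R^k$ centered at zero. There are shift-covariant kernels $Q_\lambda(\cdot\mid x)$ from $\mathcal X^{\mathbb Z}$ to $\mathcal Y^{\mathbb Z}$ and constants $c<\infty$, $\kappa<1$, $\delta>0$ and $b\in\mathbb N$ such that, for $\lambda\in\Lambda$:*

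*(i) For every $x$, the laws of the labels at $a+1,\dots,m-a$ under $Q_\lambda(\cdot\mid x_1^m)$ and $Q_\lambda(\cdot\mid x)$ are within $c\kappa^a$ in total variation.*

*(ii) Under $Q_\lambda(\cdot\mid x)$, consecutive words of $b$ labels form a Markov chain whose transition probabilities are at least $\delta$.*

*(iii) If $X$ is stationary and ergodic, then for almost every $x$ the vectors $S_\lambda(x_1^m)$ converge, uniformly on $\Lambda$, to a limit that does not depend on $x$.*

*Proof.* Take $b=2\max_{j\le k}r_j+1$. Each feature term involves at most two consecutive words. The words therefore form a linear chain whose transfer matrices have entries between $e^{-b\|\lambda\|_1}$ and $e^{b\|\lambda\|_1}$. By Birkhoff's contraction theorem (Seneta, 2006, Ch. 3), the ratios of components of the forward and backward vectors forget their positive initial values at a uniform geometric rate. The ends of the interval affect only those initial values. This gives the limit kernel and (i), as in Sinn and Poupart (2011, Sec. 3). Ratios of components of a backward vector are at most $e^{2b\|\lambda\|_1}$. So word transitions have probability at least $\ell^{-b}e^{-4b\|\lambda\|_1}$, which gives (ii).

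For (iii), let $g_{j,\lambda}(x)=\int f_j(x,y)\,Q_\lambda(dy\mid x)$. By (i),

$$E_\lambda[\bar f_j\mid x_1^m]=\frac1m\sum_{t=1}^mg_{j,\lambda}(\tau^tx)+O(1/m)$$

uniformly. Also by (i), $g_{j,\lambda}(x)$ is a uniform limit of expectations in finite CRFs, each Lipschitz in $\lambda$ uniformly in $x$. It is thus equicontinuous in $\lambda$. The ergodic theorem on a countable dense set of weights gives uniform convergence of $E_\lambda\bar f$. The entropy coordinate converges uniformly as well, since

$$\tfrac1mH(Q_\lambda)=\tfrac1m\log Z_\lambda-\lambda^TE_\lambda\bar f,\qquad \tfrac1m\log Z_\lambda=\log\ell+\int_0^1\lambda^TE_{u\lambda}\bar f\,du.\qquad\square$$

Write $\hat\lambda=\hat\lambda_{n,k}$. Comparison with $\lambda=0$ and the first-order condition give

$$|\hat\lambda|^2\le2k\log\ell,\qquad \bar f(X_1^n,Y_1^n)-E_{\hat\lambda}[\bar f\mid X_1^n]=\hat\lambda/k.\tag{2}$$

Consequently,

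$$\tfrac1nH\big(Q_{\hat\lambda}(\cdot\mid X_1^n)\big)=-\mathcal L_n(\hat\lambda)+|\hat\lambda|^2/k\ \ge\ -\mathcal L_n(\hat\lambda).\tag{3}$$

We bound the right side from below in terms of

$$h_\infty=H(Y_1\mid\mathcal F_0),\qquad h_1=H(Y_1\mid Y_0,\mathcal T).$$

**Lemma 2.** *Suppose that (A1) holds and the dictionary has order $s$. Then, almost surely,*

$$\liminf_{n\to\infty}\ \min_{k\le\sqrt n}\big(-\mathcal L_n(\hat\lambda_{n,k})\big)\ge h_s.$$

*Proof.* Let $\Lambda_n$ be the grid of mesh $1/n$ in $[-n,n]^{\lfloor\sqrt n\rfloor}$, so that $\log|\Lambda_n|=o(n)$. Padding a weight vector with zeros does not change the CRF, and $|\mathcal L_n(\lambda)-\mathcal L_n(\lambda')|\le2\|\lambda-\lambda'\|_1$. By (2), it suffices to bound the minimum of $-\mathcal L_n$ over $\Lambda_n$.

Fix $\epsilon\in(0,1)$ and $N\ge1$. For $\lambda\in\Lambda_n$ let

$$a_t=-\log\big(Q_\lambda(Y_t\mid Y_1^{t-1},X_1^n)+\epsilon\big).$$

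Then $-\mathcal L_n(\lambda)\ge n^{-1}\sum_ta_t$. Each $a_t$ is $\mathcal F_t$-measurable and bounded in terms of $\epsilon$. Along each residue class modulo $N$, the variables $a_t-E[a_t\mid\mathcal F_{t-N}]$ are martingale differences. By Azuma's inequality, their sum over $t\le n$ exceeds $\epsilon n$ in modulus with probability at most $2Ne^{-c'n}$, where $c'>0$ depends only on $\epsilon$ and $N$. A union bound and the Borel–Cantelli lemma show that, eventually and for all $\lambda\in\Lambda_n$,

$$-\mathcal L_n(\lambda)\ge\frac1n\sum_{t=1}^nE[a_t\mid\mathcal F_{t-N}]-\epsilon.$$

For $u,v\in\Delta_1$, Gibbs' inequality gives $-\sum_iu_i\log(v_i+\epsilon)\ge H(u)-\ell\epsilon$.

If $s=\infty$, take $N=1$. Then $E[a_t\mid\mathcal F_{t-1}]\ge\eta\circ\tau^t-\ell\epsilon$, where $\eta$ is the entropy of $P(Y_0\in\cdot\mid\mathcal F_{-1})$. Its mean is $h_\infty$.

If $s=1$, the CRF is Markov, so for $t\ge2$ the variable $a_t$ depends only on $X,Y_{t-1},Y_t$. Hence $E[a_t\mid\mathcal F_{t-N}]\ge\eta_N\circ\tau^t-\ell\epsilon$, where $\eta_N$ is the conditional entropy of the second coordinate given the first under $P(Y_{-1}^0\in\cdot\mid\mathcal F_{-N})$. By reverse martingale convergence, $E\eta_N\to h_1$.

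In both cases, apply the ergodic theorem and let $\epsilon\to0$. For $s=1$, let also $N\to\infty$. $\square$

We now isolate the two properties of the estimator that the later proofs use. For $q\in\Delta_m$, let $V=V_1^m$ have law $q$. We write $\operatorname{Av}_t$ for $1/m$ times the sum over those $t\in\{0,\dots,m\}$ for which the summand is defined. Only boundedly many $t$ are ever omitted.

A sequence of laws $q\in\Delta_m$ with $m\to\infty$ *matches $(X,Y)$ at order $s$ along $x$* if

$$\operatorname{Av}_tE_q\,g(\tau^tx,\tau^tV)\to E\,g(X,Y)\quad\text{for all cylinder functions $g$ of order $s$,}\tag{4}$$

$$\liminf H(q)/m\ge h_s.\tag{5}$$

Note that (4) extends to shifts of such functions $g$.

**Proposition 1.** *Suppose that (A1) holds and the dictionary has order $s$. Then, almost surely, $\hat Q_{n,m}$ matches $(X,Y)$ at order $s$ along $x$, for every sequence of pairs $(n,m)$ with $\min(n,m)\to\infty$.*

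*Proof.* For fixed $k$, the weights $\hat\lambda_{n,k}$ stay in a fixed ball. By Lemma 1 (iii), applied to $X$ and to $x$, condition (1) eventually holds for this $k$. Hence $\hat k\to\infty$. For fixed $j$, (1) and (2) eventually give

$$\big|E_{\hat Q_{n,m}}\bar f_j(x_1^m,V)-\bar f_j(X_1^n,Y_1^n)\big|\le 1/\hat k+\sqrt{2\log\ell/\hat k}.$$

The ergodic theorem gives $\bar f_j(X_1^n,Y_1^n)\to Ef_j$, and (4) follows by linearity. By (1) and (3), $H(\hat Q_{n,m})/m\ge-\mathcal L_n(\hat\lambda_{n,\hat k})-1/\hat k$. So (5) follows from Lemma 2. $\square$

## 4 CONSISTENCY OF THE MARGINALS

Moment matching alone does not control the marginals. A model can have the right averages while being confidently wrong at individual positions. The entropy bound limits this overconfidence.

### 4.1 Convergence of the Predictions

Fix $N$. We compare the predictions of the next $N$ labels under $q$ and under $P$:

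$$q_t=q(V_{t+1}^{t+N}\in\cdot\mid V_1^t),\qquad \Pi_N=P(Y_1^N\in\cdot\mid\mathcal F_0).$$

**Proposition 2.** *Suppose that $(X,Y)$ is stationary and $X$ is ergodic. For almost every $x$ the following holds. If $q$ matches $(X,Y)$ at order $\infty$ along $x$, and $\psi:\Delta_N^2\to\mathbb R$ is 1-Lipschitz in each argument, then*

$$\operatorname{Av}_tE_q\,\psi\big(q_t,p_N(\tau^tx)\big)\to E\,\psi\big(\Pi_N,p_N(X)\big).$$

*Proof.* Let $p_{N,r}=E[p_N(X)\mid\mathcal C_r]$. We consider those $x$ along which the averages of all the functions $\|p_N-p_{N,r}\|$ converge to their means.

Fix $\epsilon>0$. As $r\to\infty$, $H(Y_1^N\mid\mathcal C_r,Y_{-r}^0)$ decreases to $H(Y_1^N\mid\mathcal F_0)=Nh_\infty$. Take $r$ large, and mix $P(Y_1^N\in\cdot\mid\mathcal C_r,Y_{-r}^0)$ with a small multiple of the uniform law. This gives a strictly positive $\rho(x,y)\in\Delta_N$, depending only on $\mathcal C_r$ and $y_{-r}^0$, with

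$$E\big[-\log\rho(X,Y)(Y_1^N)\big]\le Nh_\infty+\epsilon^2.$$

Equivalently, $E\,\mathrm{KL}(\Pi_N,\rho)\le\epsilon^2$. We take $r$ so large that also $E\|p_N-p_{N,r}\|\le\epsilon$.

With $\rho_t=\rho(\tau^tx,\tau^tV)$ we have

$$\operatorname{Av}_tE_q\mathrm{KL}(q_t,\rho_t)=\operatorname{Av}_tE_q\big[-\log\rho_t(V_{t+1}^{t+N})\big]-\operatorname{Av}_tH(V_{t+1}^{t+N}\mid V_1^t).$$

By (4), the first term has a limit of at most $Nh_\infty+\epsilon^2$. By the chain rule, the second equals $NH(q)/m+O(1/m)$. So (5) and Pinsker's inequality yield

$$\limsup\operatorname{Av}_tE_q\|q_t-\rho_t\|\le\epsilon,\qquad E\|\Pi_N-\rho\|\le\epsilon.\tag{6}$$

In the assertion, replace $q_t$ by $\rho_t$, $\Pi_N$ by $\rho$, and $p_N$ by $p_{N,r}$. In the limit, each side changes by at most $2\epsilon$. The resulting statement is (4) for the cylinder function $\psi(\rho,p_{N,r})$. Let $\epsilon\to0$. $\square$

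### 4.2 The General Bound

Define the average error of the $w$-label marginals by

$$e_w(q,x)=\operatorname{Av}_t\big\|q(V_{t+1}^{t+w}\in\cdot)-p_w(\tau^tx)\big\|.$$

**Corollary 1.** *In the setting of Proposition 2, $\limsup e_w(q,x)\le D_w$ for every $w$.*

*Proof.* For $N\ge w$, let $\psi(a,b)$ be the total variation distance between the laws of the last $w$ coordinates under $a$ and $b$. This function is convex, and $E_qq_t=q(V_{t+1}^{t+N}\in\cdot)$. Jensen's inequality, Proposition 2 and stationarity give

$$\limsup e_w(q,x)\le E\big\|P(Y_1^w\in\cdot\mid\mathcal F_{w-N})-p_w(X)\big\|.$$

As $N\to\infty$, the right side tends to $D_w$ by reverse martingale convergence. $\square$

Together with Proposition 1, this proves our first main result.

**Theorem 1.** *Suppose that (A1) holds and the dictionary has order $\infty$. Then, almost surely,*

$$\limsup_{n,m\to\infty}e_w(\hat Q_{n,m},x)\le D_w\qquad\text{for every }w.$$

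*In particular, under (A2) all these errors tend to zero.*

### 4.3 Linear Chains

An L-CRF cannot represent labels that are not Markov, so we identify the law it does approach. Let $\tilde Y$ be, given $X$, the Markov chain in which $\tilde Y_{t+1}^{t+2}$ has law $p_2(\tau^tX)$ for every $t$. The pair $(X,\tilde Y)$ is stationary, and $(X,\tilde Y_t,\tilde Y_{t+1})$ has the same law as $(X,Y_t,Y_{t+1})$.

**Lemma 3.** *If $(X,Y)$ is stationary and satisfies (A2), then $(X,\tilde Y)$ satisfies (A2).*

*Proof.* Let $\tilde{\mathcal T}$ be the conditional tail of $(X,\tilde Y)$. For any shift-invariant sigma-field $\mathcal G$ we have $H(\tilde Y_t\mid\mathcal G)=H(\tilde Y_{t+1}\mid\mathcal G)$, and hence $H(\tilde Y_t\mid\tilde Y_{t+1},\mathcal G)=H(\tilde Y_{t+1}\mid\tilde Y_t,\mathcal G)$. Using this for $\tilde{\mathcal T}$ and for $\sigma(X)$, with the Markov property in between, we get

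$$H(\tilde Y_t\mid\tilde Y_{t+1},\tilde{\mathcal T})=H(\tilde Y_{t+1}\mid\tilde Y_t,\tilde{\mathcal T})=H(\tilde Y_{t+1}\mid\tilde Y_t,X)=H(\tilde Y_t\mid\tilde Y_{t+1},X).$$

Thus, given $X$ and either one of $\tilde Y_t,\tilde Y_{t+1}$, the other is independent of $\tilde{\mathcal T}$.

Let $A\in\tilde{\mathcal T}$ and $u_t(X,\tilde Y_t)=P(A\mid X,\tilde Y_t)$. Then, almost surely,

$$u_t(X,\tilde Y_t)=P(A\mid X,\tilde Y_t,\tilde Y_{t+1})=u_{t+1}(X,\tilde Y_{t+1}).$$

The equality of the outer terms involves only two consecutive labels, so it also holds with $Y$ in place of $\tilde Y$. Hence $u_t(X,Y_t)$ does not depend on $t$ and is $\mathcal T$-measurable up to null sets. By (A2) it equals some $v(X)$, and so $u_t(X,\tilde Y_t)=v(X)$ as well. The Markov property gives $P(A\mid X,\tilde Y_t,\tilde Y_{t+1},\dots)=v(X)$ for every $t$. Letting $t\to-\infty$ shows that $1_A=v(X)$ almost surely. $\square$

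**Lemma 4.** *Suppose that (A1) and (A2) hold. If $q$ matches $(X,Y)$ at order $1$ along $x$, then it matches $(X,\tilde Y)$ at order $\infty$ along $x$.*

*Proof.* Under (A2), $h_1=H(Y_1\mid Y_0,X)$. This is the value of $h_\infty$ for $(X,\tilde Y)$, so (5) carries over.

For (4), choose a strictly positive $\rho(x,y_0)\in\Delta_1$, $\mathcal C_r$-measurable in $x$ for some $r$, with $E[-\log\rho(X,Y_0)(Y_1)]\le h_1+\epsilon^2$. With $N=1$ and this $\rho$, the derivation of (6) uses only a shifted cylinder function of order $1$. It gives

$$\limsup\operatorname{Av}_tE_q\|q_t-\rho(\tau^tx,V_t)\|\le\epsilon,\qquad E\|P(\tilde Y_1\in\cdot\mid X,\tilde Y_0)-\rho(X,\tilde Y_0)\|\le\epsilon.$$

Let $g$ be a cylinder function. After shifting and rescaling, it takes values in $[0,1]$ and involves only the labels $y_0^L$. Let $g^\rho(x,y_0)$ be its expectation when each $y_{i+1}$ is drawn from $\rho(\tau^ix,y_i)$, for $0\le i<L$. This is a cylinder function of order $1$. Replacing the transitions one at a time, from last to first, gives

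$$\big|E_qg(\tau^tx,\tau^tV)-E_qg^\rho(\tau^tx,V_t)\big|\le\sum_{i=0}^{L-1}E_q\|q_{t+i}-\rho(\tau^{t+i}x,V_{t+i})\|.$$

In the same way, $|Eg(X,\tilde Y)-Eg^\rho(X,Y_0)|\le L\epsilon$. Applying (4) to $g^\rho$, we find that every limit point of $\operatorname{Av}_tE_qg(\tau^tx,\tau^tV)$ is within $2L\epsilon$ of $Eg(X,\tilde Y)$. Let $\epsilon\to0$. $\square$

Let $\hat y_t$ be a most probable label at position $t$ under $\hat Q_{n,m}$. The Bayes error, for a labeler who knows $P$ and sees all observations, is $R^*=1-E\max_ip_1(X)(i)$.

**Theorem 2.** *Suppose that (A1) and (A2) hold and the dictionary has order $1$. Then, almost surely, $e_1(\hat Q_{n,m},x)$ and $e_2(\hat Q_{n,m},x)$ tend to zero, and*

$$\frac1m\sum_{t=1}^mP(Y_t\ne\hat y_t\mid X=x)\to R^*,$$

*where the probabilities are evaluated with $\hat y_t$ held fixed.*

*Proof.* By Proposition 1 and Lemma 4, Corollary 1 applies to $(X,\tilde Y)$. By Lemma 3, its bound is zero. The two pairs have the same $p_1$ and $p_2$, which proves the first claim. At each position, the error probability of $\hat y_t$ exceeds the smallest possible one by at most twice the total variation error of the marginal. The average of the smallest error probabilities tends to $R^*$ by the ergodic theorem. $\square$

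## 5 CONSISTENCY FOR WHOLE SEQUENCES

We now ask when a sample from the fitted CRF can be coupled to agree with the true labels at almost all positions. For $a,b\in\Delta_N$, let $\bar d_N(a,b)$ be the smallest expected fraction of differing coordinates over all couplings. This is a jointly convex metric, and $\bar d_N(a,b)\le\|a-b\|$.

For a shift-covariant kernel $Q$, let $Q^N(x)$ be its marginal on $1,\dots,N$. The quantity $N\bar d_N(p_N(x),Q^N(x))$ is superadditive, because a coupling can be restricted to sub-blocks. By Kingman's theorem, for almost every $x$,

$$\bar d_N\big(p_N(x),Q^N(x)\big)\to\bar d(P,Q):=\sup_NE\,\bar d_N\big(p_N(X),Q^N(X)\big).\tag{7}$$

Define also $\beta_N=E\,\bar d_N(\Pi_N,p_N(X))$.

We use an inequality of Marton (1996). Let $b$ be the law of a possibly inhomogeneous Markov chain of length $M$ on a finite set. Suppose that, at each step, any two transition laws are within $1-\delta$ in total variation. Then

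$$\bar d_M(a,b)\le\delta^{-1}\sqrt{\mathrm{KL}(a,b)/(2M)}\qquad\text{for every }a.\tag{8}$$

Call a kernel $Q$ *concentrated* if there is a constant $C$ such that, for infinitely many $N$,

$$\bar d_N(a,Q^N(x))\le C\sqrt{\mathrm{KL}(a,Q^N(x))/N}\qquad\text{for all }a\text{ and }x.$$

**Lemma 5.** *Suppose that (A1) holds, and that for every $\epsilon>0$ there is a concentrated kernel $Q$ with $\bar d(P,Q)\le\epsilon$. Then $\liminf_N\beta_N=0$.*

*Proof.* Choose, measurably in $X$, an optimal coupling of $p_N(X)$ and $Q^N(X)$. Given $(X,Y)$, draw $V$ from the conditional law of its second component, given that the first equals $Y_1^N$. Let $a=P(V\in\cdot\mid\mathcal F_0)$. Conditionally on $\mathcal F_0$, the pair $(Y_1^N,V)$ couples $\Pi_N$ and $a$, so $E\,\bar d_N(\Pi_N,a)\le\epsilon$.

By data processing and the chain rule,

$$E\,\mathrm{KL}(a,Q^N(X))=I(V;\mathcal F_0\mid X)\le I(Y_1^N;\mathcal F_0\mid X)=H(Y_1^N\mid X)-Nh_\infty=o(N).$$

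So $E\,\bar d_N(a,Q^N(X))\to0$ along a subsequence. The triangle inequality gives $\liminf\beta_N\le2\epsilon$. $\square$

**Theorem 3.** *Suppose that (A1) holds and the dictionary has order $\infty$. The following are equivalent:*

*(a) $\bar d_m(\hat Q_{n,m},p_m(x))\to0$ almost surely.*

*(b) $\inf_{k,\,\lambda\in\mathbb R^k}\bar d(P,Q_\lambda)=0$.*

*(c) $\liminf_N\beta_N=0$.*

*These conditions hold whenever the labels are i.i.d.-driven, and they imply (A2).*

Condition (c) is the relative very weak Bernoulli property. Its stability under $\bar d$-limits and its relation to i.i.d.-driven labels belong to relative Ornstein theory (Thouvenot, 1975; Rahe, 1978; Austin, 2018). Related approximation results for channels are due to Neuhoff and Shields (1979). The new assertion is the equivalence with (a), but we prove all parts.

*Proof.* (c)⇒(a). Fix $N$. For $0\le j<N$, define $B_j\in\Delta_m$ as follows. The blocks $t+1,\dots,t+N$ with $t\equiv j\pmod N$ and $0\le t\le m-N$ are independent with laws $p_N(\tau^tx)$. The remaining labels, fewer than $2N$, equal $1$.

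Any $q\in\Delta_m$ can be coupled with $B_j$ from left to right, using for each block an optimal coupling of $q_t$ and $p_N(\tau^tx)$. Averaging over $j$ gives

$$\frac1N\sum_j\bar d_m(q,B_j)\le\operatorname{Av}_tE_q\,\bar d_N\big(q_t,p_N(\tau^tx)\big)+\frac{2N}m.$$

For $q=\hat Q_{n,m}$, the right side tends to $\beta_N$ by Propositions 1 and 2. For $q=p_m(x)$, convexity bounds the $t$-th term by $\gamma_N(\tau^tx)$, where $\gamma_N(X)=E[\bar d_N(\Pi_N,p_N(X))\mid X]$. The average of these bounds tends to $\beta_N$ by the ergodic theorem. The triangle inequality, averaged over $j$, now gives $\limsup\bar d_m(\hat Q_{n,m},p_m(x))\le2\beta_N$ for every $N$.

(a)⇒(b). Fix a training sequence as in (a). Then fix an $x$ for which (a) holds and (7) holds for the countably many kernels $Q_{\hat\lambda_{n,k}}$. Given $\epsilon>0$, choose $n$ such that $\bar d_m(\hat Q_{n,m},p_m(x))\le\epsilon$ for all $m\ge n$. Some $k\le\sqrt n$ is selected for infinitely many $m$. By Lemma 1 (i), the $\bar d_m$-distance between the finite and the infinite CRF with weights $\hat\lambda_{n,k}$ tends to zero. So (7) gives $\bar d(P,Q_{\hat\lambda_{n,k}})\le\epsilon$.

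(b)⇒(c). Apply (8) to the chain of words in Lemma 1 (ii). The fraction of differing labels is at most the fraction of differing words, so every $Q_\lambda$ is concentrated. Lemma 5 applies.

Next, let $Y_t=\phi(\tau^tX,\tau^tU)$. For $\epsilon>0$, choose $\phi_r$ depending only on $x$ and the first $r$ binary digits of $u_{-r},\dots,u_r$, with $P(\phi\ne\phi_r)\le\epsilon$. The kernel $Q$ defined by $\phi_r$ satisfies $\bar d(P,Q)\le\epsilon$. The law $Q^N(x)$ is the image of a product law on $N+2r$ finite-valued inputs, each of which affects at most $2r+1$ labels. If $a\ll Q^N(x)$, reweight the inputs by $da/dQ^N(x)$, evaluated at the output. The reweighted law has image $a$ and the same relative entropy. By (8) with $\delta=1$,

$$\bar d_N(a,Q^N(x))\le(2r+1)\sqrt{\mathrm{KL}(a,Q^N(x))/N}\qquad\text{for }N\ge2r.$$

So $Q$ is concentrated, and Lemma 5 gives (c).

Finally, for $0\le t\le N-w$, conditioning on $\mathcal T$ shows that

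$$D_w\le E\|P(Y_{t+1}^{t+w}\in\cdot\mid\mathcal F_0)-p_w(\tau^tX)\|.$$

Under an optimal coupling of $\Pi_N$ and $p_N(X)$, the right side is at most the expected number of disagreements in the window. Summing over $t$ gives $(N-w+1)D_w\le wN\beta_N$. Hence (c) implies (A2). $\square$

## 6 OPTIMALITY

We show that the term $D_w$ in Theorem 1 is not caused by the use of CRFs. Fix $w$ and $P_X$, and let $X'$ have law $P_X$, independently of the training data. An *estimator* is any sequence of measurable maps producing $\hat p_{n,0},\dots,\hat p_{n,m_n-1}\in\Delta_w$ from $(X,Y_1^n,X')$, for some $m_n\ge1$. It may use both observation sequences in full, and it may depend on $P_X$. Its risk is

$$R_n=E\,\frac1{m_n}\sum_{t=0}^{m_n-1}\big\|\hat p_{n,t}-p_w(\tau^tX')\big\|.$$

Call the estimator *sound* if $R_n\to0$ for all i.i.d.-driven labels with observation law $P_X$. Consider the marginals of $\hat Q_{n,n+w-1}$ for a dictionary of order $\infty$. By Theorem 1 and Fatou's lemma, they satisfy

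$$\limsup_nR_n\le D_w\quad\text{for every pair satisfying (A1).}\tag{9}$$

By Theorem 3, they form a sound estimator.

**Theorem 4.** *Suppose that $(X,Y)$ satisfies (A1) and that $P_X$ has no atoms, that is, $X$ is not periodic. For every $w$, every sound estimator and every $\epsilon>0$, there is a stationary ergodic pair $(X,Y^*)$ with the same observation law whose quantities $p_w^*$ and $D_w^*$ satisfy*

$$P_X(p_w^*\ne p_w)\le\epsilon,\qquad|D_w^*-D_w|\le\epsilon,$$

*and on which the estimator has risk*

$$\limsup_nR_n\ge D_w^*.$$

*For $w=1$ this holds with $\epsilon=0$.*

*Proof.* **Step 1: a compact family of label processes.** By Rokhlin's lemma, there are an integer $L$ and a Borel set $F$ such that the times $t$ with $\tau^tX\in F$ are at least $L+w-1$ apart, and $(L-w+1)P_X(F)\ge1-\epsilon$. For $w=1$ and $\epsilon=0$, take $L=1$ and let $F$ be the whole space. For each such time $t$, call $t+1,\dots,t+L$ a *block*. The window $1,\dots,w$ meets at most one block. The event $W\in\sigma(X)$ that it lies inside a block has probability at least $1-\epsilon$.

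Let $\mathcal J$ be the set of stationary laws of pairs $(X,\Theta)$, with $\Theta\in\Delta_L^{\mathbb Z}$, under which $(X,\Theta_0)$ has the law of $(X,\pi_L)$. It contains the law obtained from $\Theta_t=\pi_L\circ\tau^t$. It is tight and weakly closed, hence compact and metrizable.

For $\nu\in\mathcal J$, generate $Y^*$ as follows. Given $(X,\Theta)$, fill the blocks independently, the block $t+1,\dots,t+L$ with law $\Theta_t$. Set all other labels to $1$.

Let $\zeta$ be the law of $(Y_1^*,\dots,Y_w^*)$ given $(X,\Theta)$. It is a function of $X$ and of a single $\Theta_t$, whose index is determined by $X$. So the law of $(X,\zeta)$ is the same for every $\nu\in\mathcal J$, and so are

$$p_w^*(X)=E[\zeta\mid X],\qquad D=E\|\zeta-p_w^*(X)\|.$$

On $W$, the pair $(X,\zeta)$ has the law of $(X,\pi_w)$. Hence $p_w^*=p_w$ on $W$, and $|D-D_w|\le\epsilon$.

The conditional tail $\mathcal T^*$ of $(X,Y^*)$ is contained in $\sigma(X,\Theta,Y_t^*:t\le-L)$, given which the window still has law $\zeta$. Its law given $\mathcal T^*$ is therefore $E[\zeta\mid\mathcal T^*]$. Jensen's inequality gives

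$$D_w^*\le D\qquad\text{for every }\nu\in\mathcal J.\tag{10}$$

**Step 2: the risk is continuous on $\mathcal J$.** Only finitely many patterns of blocks can meet $1,\dots,n$. For each pattern, the probability of a training label string is a polynomial in finitely many $\Theta_t$. The target $p_w^*$ does not depend on $\nu$. So $R_n(\nu)$ is a finite sum of integrals $\int g(x)h(\theta)\,d\nu$, with $g$ bounded and measurable and $h$ continuous. Approximate $g$ in $L^1(P_X)$ by bounded continuous functions. The resulting error is uniform on $\mathcal J$, so $R_n$ is continuous.

**Step 3: two dense subsets.** Fix $\nu\in\mathcal J$. Choose a measurable map $\Gamma$ such that $\Gamma(x,u)\in\Delta_L^{\mathbb Z}$ has law $\nu(\cdot\mid x)$ when $u$ is uniform on $[0,1]$. Since $P_X$ has no atoms, there are sets $B$ of arbitrarily small positive measure. Call $t$ a *cut* if $\tau^tX\in B$, and let $c(t)$ be the last cut at or before $t$. It exists almost surely by ergodicity. For a stationary sequence $U$ of uniform variables, independent of $X$, put

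$$\Theta_t=\Gamma_{t-c(t)}\big(\tau^{c(t)}X,U_{c(t)}\big).$$

This is a stationary function of $(X,U)$. Given $X$, its restriction to an interval on which $c(t)$ is constant has the same law as under $\nu$. The resulting law $\nu'$ therefore lies in $\mathcal J$. The laws of $(X,\Theta_{-a}^a)$ under $\nu'$ and $\nu$ are within $2aP_X(B)$ in total variation, so $\nu'\to\nu$ as $P_X(B)\to0$. We make two choices of $U$.

If $U$ is i.i.d., then $\nu'$ is ergodic. So the ergodic laws are dense in $\mathcal J$. They also form a $G_\delta$ set (Parthasarathy, 1961).

Now let all $U_t$ equal one uniform variable. Given its value $u$, the sequence $\Theta$ is a stationary function of $X$. The labels $Y^*$ are then i.i.d.-driven, and their conditional law on the window is $\zeta=\zeta_u(X)$. By soundness, the mean distance of the estimates from $\zeta_u(\tau^tX')$ tends to zero. The triangle inequality and dominated convergence give

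$$R_n(\nu')\to\int_0^1E\|\zeta_u(X')-p_w^*(X')\|\,du=D.$$

So the laws with $R_n\to D$ are also dense in $\mathcal J$.

**Step 4: Baire's theorem.** By Steps 2 and 3, each set

$$O_j=\{\nu:R_n(\nu)>D-1/j\text{ for some }n\ge j\}$$

is open and dense. So are the corresponding sets for the CRF estimator in (9). Baire's theorem yields an ergodic $\nu$ that lies in all of them. The pair $(X,Y^*)$ is then ergodic, being a stationary function of $(X,\Theta)$ and independent i.i.d. noise. Both estimators have $\limsup R_n\ge D$ on this pair. For the CRF estimator, (9) forces $D_w^*\ge D$. Together with (10), this gives $D_w^*=D$ and completes the proof. $\square$

The pair $(X,Y^*)$ depends on the estimator, as it must, since any single pair is learned by an estimator that knows it. For $w=1$, it has the same observation law, the same conditional label probabilities and the same $D_1$ as the given pair. Among sound estimators, the smallest worst-case limiting risk over the ergodic pairs sharing these three characteristics is therefore exactly $D_1$, and penalized CRFs attain it.

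## 7 CONCLUSIONS

Features and weights of a CRF can be estimated together from one stationary ergodic sequence, by penalized likelihood and a selection rule that needs no additional labels. With features of all orders, the limiting error of the marginals is at most the influence $D_w$ of the conditional tail. For non-periodic observations, no sound estimator improves on this in the worst case. If the conditional tail is trivial, linear chains are Bayes consistent however misspecified the Markov structure is. With features of all orders, the law of the whole label sequence is recovered in $\bar d$ whenever CRFs can approximate it.

The results give no rates of convergence, and they assume that training and test observations have the same law. We leave open whether linear-chain features achieve the bound $D_1$ when (A2) fails.

## References

T. Austin (2018). Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS* **128**:1–119.

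S. Della Pietra, V. Della Pietra and J. Lafferty (1997). Inducing features of random fields. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **19**:380–393.

S. Hanneke (2021). Learning whenever learning is possible: universal learning under general stochastic processes. *Journal of Machine Learning Research* **22**.

J. Lafferty, A. McCallum and F. Pereira (2001). Conditional random fields: probabilistic models for segmenting and labeling sequence data. *Proceedings of ICML*.

K. Marton (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability* **24**:857–866.

A. McCallum (2003). Efficiently inducing features of conditional random fields. *Proceedings of UAI*.

G. Morvai, S. Kulkarni and A. Nobel (1999). Regression estimation from an individual stable sequence. *Statistics* **33**:99–118.

D. Neuhoff and P. Shields (1979). Channels with almost finite memory. *IEEE Transactions on Information Theory* **25**:440–447.

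A. Nobel (1999). Limits to classification and regression estimation from ergodic processes. *Annals of Statistics* **27**:262–273.

A. Nowak-Vila, F. Bach and A. Rudi (2019). A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958.

D. Ornstein and B. Weiss (1990). How sampling reveals a process. *Annals of Probability* **18**:905–930.

K. R. Parthasarathy (1961). On the category of ergodic measures. *Illinois Journal of Mathematics* **5**:648–656.

M. Rahe (1978). Relatively finitely determined implies relatively very weak Bernoulli. *Canadian Journal of Mathematics* **30**.

E. Seneta (2006). *Non-negative Matrices and Markov Chains*. Springer.

P. Shields (1996). *The Ergodic Theory of Discrete Sample Paths*. American Mathematical Society.

M. Sinn and B. Chen (2012). Mixing properties of conditional Markov chains with unbounded feature functions. *Proceedings of NIPS*.

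M. Sinn and B. Chen (2013). Central limit theorems for conditional Markov chains. *Proceedings of AISTATS*.

M. Sinn and P. Poupart (2011). Asymptotic theory for linear-chain conditional random fields. *Proceedings of AISTATS*.

I. Steinwart, D. Hush and C. Scovel (2009). Learning from dependent observations. *Journal of Multivariate Analysis* **100**:175–194.

J.-P. Thouvenot (1975). Quelques propriétés des systèmes dynamiques qui se décomposent en un produit de deux systèmes dont l'un est un schéma de Bernoulli. *Israel Journal of Mathematics* **21**:177–207.

S. Yakowitz, L. Györfi, J. Kieffer and G. Morvai (1999). Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. *Journal of Multivariate Analysis* **71**:24–41.
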